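# Randomized Kaczmarz in the Worst Frequency: A Sharp Threshold for Dimension-Free Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor randomized Kaczmarz method uses one random sequence of indices to solve a separate linear system at every Fourier frequency. Its known guarantee controls the total squared error over the frequencies. Passing to the worst frequency, that is, to the tensor spectral norm, costs a logarithm of the dimension. We determine what holds with no dependence on the dimension. For $m$ blocks of row slices and condition number $\kappa=m^q$, the worst-case number of iterations needed to halve the error is of order $\kappa\,m^{2^{-\Theta(q)}}$. The Strohmer–Vershynin rate therefore fails by a power of $m$ at every polynomial condition number, and the threshold above which it holds is $\kappa=m^{\Theta(\log\log m)}$. The lower bound applies to every order without long approximate repetitions, including random reshuffling. For single row slices we show that the threshold is polynomial, uniformly in the number of frequencies.

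## 1 Introduction

A guarantee for a randomized iterative method usually fixes the problem and the starting point, and then averages over the random choices. Often one set of choices has to serve many problems. This happens when a seed is reused, when a whole inverse is computed at once, and inside every tensor solver based on the t-product. This paper asks how long a random sequence of projections must be before it works for all problems simultaneously.

### 1.1 Randomized Kaczmarz

Kaczmarz's method projects the current iterate onto the solution set of one equation, or of one block of equations. Suppose there are $m$ blocks, and let $P_i$ be the orthogonal projection onto the row space of block $i$. After the indices $i_1,\dots,i_t$, the error has been multiplied by

$$\Pi_t=(I-P_{i_t})\cdots(I-P_{i_1}).$$

Let $1/\kappa$ be the smallest eigenvalue of $\frac1m\sum_iP_i$. For independent uniform indices, the argument of Strohmer and Vershynin [13] (see [10] for blocks) gives

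$$\mathbb E\|\Pi_tx\|^2\le(1-1/\kappa)^t\|x\|^2\qquad\text{for each fixed }x.\tag{1}$$

Bounds that hold for all systems with one order are much weaker. The cyclic order can need $m^2\kappa$ steps, as shown by Sun and Ye [14]; see also [11, 16]. For a typical random order, the product inequality of Gaitonde and Mossel [4] shows that $O(m^2\kappa\log m)$ steps halve $\|\Pi_t\|$ for every system. This is the best dimension-free bound that we know. Concentration inequalities for random matrix products [6] depend on the dimension.

In the other direction, the resisting oracles of Woodworth and Srebro [15] give lower bounds of order $m\sqrt\kappa$ for deterministic finite-sum methods. These exceed $\kappa$ only when $\kappa\le m^2$, which suggests that a random order should be uniformly efficient once $\kappa$ is a large power of $m$. We show that it is not.

### 1.2 Tensor linear systems

Ma and Molitor [9] extended randomized Kaczmarz to systems $\mathcal A\mathcal X=\mathcal B$ under the t-product of Kilmer and Martin [7]. A version with blocks of row slices appears in [1]. Ma and Molitor observed that their method, TRK, runs a matrix Kaczmarz iteration at each of the $n$ Fourier frequencies, with the same indices at all of them. They proved (1) in the Frobenius norm, where the squared errors of the frequencies add.

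The tensor spectral norm takes the maximum over the frequencies instead. With $\ell$ unknowns per frequency, (1) controls this norm only after about $\kappa\log(\ell n)$ steps. Since a tensor can hold a different system at each frequency, removing the dependence on $\ell$ and $n$ is exactly the problem of making one index sequence work for all systems.

### 1.3 Contributions

Our principal result is a lower bound. Against any order without long approximate repetitions, we construct a system on which the method is slower than (1) by a power of $m$. The exponent decays exponentially in $q=\log\kappa/\log m$. We prove an upper bound of the same form for random orders, and the two locate the threshold $m^{\Theta(\log\log m)}$. We also show that large blocks are needed for this phenomenon.

Several ideas have precedents. Moving a vector almost without loss through many small projections is central to the divergence examples of Paszkiewicz [12] and Kopecká and Müller [8]. There the order is designed together with the subspaces, whereas here it is given. Storing the time in the state recalls Feynman's clock [2]. Grouping characters by an extreme point of their support is familiar from pseudorandomness [3], where a similar $\log\log$ factor occurs for programs of unbounded width [5].

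## 2 Background and notation

### 2.1 Notation

Calligraphic letters denote third-order tensors, and $\widehat{\mathcal M}_k$ is the $k$th frontal slice of $\mathcal M$ after a discrete Fourier transform along the tubes. Products, adjoints and pseudoinverses under the t-product act separately on these slices [7]. The spectral norm is $\|\mathcal M\|=\max_k\|\widehat{\mathcal M}_k\|$.

Indices belong to $[m]=\{0,\dots,m-1\}$, which we identify with $\mathbb Z_m$. The letter $C$ denotes an absolute constant. Throughout, $m$ is larger than a suitable absolute constant.

### 2.2 Systems of projections

Split $\mathcal A$ into blocks $\mathcal A_0,\dots,\mathcal A_{m-1}$ of at most $b$ row slices each, and split $\mathcal B$ accordingly. For a consistent system with unique solution $\mathcal X^*$, the iteration is

$$\mathcal X^t=\mathcal X^{t-1}-\mathcal A_{i_t}^\dagger(\mathcal A_{i_t}\mathcal X^{t-1}-\mathcal B_{i_t}).\tag{2}$$

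The case $b=1$ is TRK. We write $\mathcal E^t=\mathcal X^t-\mathcal X^*$.

**Definition 1.** A *system* is a tuple $(P_i)_{i\in[m]}$ of orthogonal projections on a finite-dimensional Hilbert space. Its *condition number* is $1/\lambda_{\min}(\frac1m\sum_iP_i)$. For a given index sequence, $\tau(\kappa)$ is the least $t$ such that $\|\Pi_t\|\le1/2$ for every system with condition number at most $\kappa$.

The Fourier slices of the tensors $\mathcal A_i^\dagger\mathcal A_i$ form one system per frequency, with ranks at most $b$, and (2) multiplies $\widehat{\mathcal E}^0_k$ by the corresponding $\Pi_t$. The condition number of the tensor system is the largest of these $n$ condition numbers.

Conversely, every finite list of systems arises in this way. Extend the projections by the identity until all dimensions agree, and use the projections of the $k$th system as the $k$th Fourier slices of the blocks.

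We will often use two consequences of the Pythagorean theorem. If $x_t=\Pi_tx_0$ and $d_t=x_{t-1}-x_t$, then

$$\|x_0\|^2-\|x_T\|^2=\sum_{t\le T}\|d_t\|^2,\qquad \|x_t-x_s\|^2\le T\sum_{u\le T}\|d_u\|^2\quad(s,t\le T).\tag{3}$$

## 3 Tensor randomized Kaczmarz in the spectral norm

**Theorem 1.** *Let $\kappa=m^q$ with $q\ge26$, and let the indices be independent and uniform. With probability at least $1-2/m$,*

$$\tfrac1{14}\,m^{2^{-25q}}\ \le\ \frac{\tau(\kappa)}{\kappa}\ \le\ C\,m^{2^{4-q/200}}.$$

*The lower bound alone holds with probability at least $1-1/m$ for every $q\ge2$.*

Thus $\tau(\kappa)/\kappa$ is bounded when $q\ge200\log_2\log_2m$, and it tends to infinity when $2\le q\le\frac1{26}\log_2\log_2m$. We have not optimized the constants. The lower bound is attained by one tensor, fixed before the indices are drawn.

**Corollary 2.** *Let $\kappa=m^q$ with $q\ge2$. There are a tensor system with $m$ blocks and condition number at most $\kappa$, and a starting point, such that with probability at least $1-1/m$,*

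$$\|\mathcal E^t\|>\tfrac12\|\mathcal E^0\|\qquad\text{for all }t<\tfrac1{14}\,\kappa\,m^{2^{-25q}}.$$

*Proof.* Let $T$ be the largest such $t$. For each of the finitely many sequences of length $T$ with $\tau(\kappa)>T$, choose a system with condition number at most $\kappa$ and $\|\Pi_T\|>1/2$. Give each its own frequency, and take $\mathcal B=0$ and $\mathcal X^0$ equal to the identity tensor. ∎

The lower bound uses only one property of the sequence. Put $W=\lceil m^{1/4}\rceil$.

**Definition 2.** A sequence $i_1,\dots,i_T$ is *$r$-nonrepetitive* if, for any two intervals $I,J$ of at most $W$ times each, more than $|I\cup J|-r$ distinct indices occur on $I\cup J$.

**Theorem 3.** *Let $2\le r\le\frac12\log_2\log_2m$ be an integer, let $m\le T\le m^r$, and put $K=\lfloor m^{2^{-r}/100}\rfloor$. For every $r$-nonrepetitive sequence $i_1,\dots,i_T$, there is a system with condition number at most $T/\sqrt K$ and $\|\Pi_T\|>1/2$.*

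The upper bound comes from the following estimate.

**Theorem 4.** *Let $1\le h\le\ln m$ be an integer, let $\kappa\ge m^{16h+10}$, and put $\Lambda=m^{8(15/16)^{h-1}}$. For independent uniform indices, with probability at least $1-4/m^2$,*

$$\|\Pi_t\|\le2\exp\Big(-\frac{t}{5000\Lambda\kappa}\Big)$$

*for all $t$ and all systems with condition number at most $\kappa$.*

For small blocks, a polynomial number of extra steps is enough.

**Theorem 5.** *Let $T\ge8\kappa+Cm^2\ell b\log(m\ell b)$. For independent uniform indices, with probability at least $1-e^{-T/(20m)}$, every system on $\mathbb C^\ell$ with ranks at most $b$ and condition number at most $\kappa$ has $\|\Pi_T\|\le1/2$.*

In particular, $O(\kappa+m^2\ell\log m)$ steps of TRK halve the spectral-norm error of all such tensor systems at once, for every $n$.

**Remark 1.** Theorem 4 also applies to the random-scan Gibbs sampler on a finite state space, with $\kappa$ its relaxation time. It bounds the $L^2$ convergence conditionally on the realized sequence of sites, for all target distributions at once. This is the setting considered in [4].

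## 4 Convergence

### 4.1 Blocks of arbitrary size

The obstacle to (1) is that an iterate may be correlated with indices that have not yet been used. We show that a correlation with $j$ future indices requires a much larger correlation with $j+1$ of them. A crude bound at $j=h$ then gives a good bound at $j=1$.

Put $N=m^3$ and $T_0=m^{8h+5}$, so that $T_0^2\le\kappa$. Cut the sequence into *windows* of length $T_0$, and cut each window into $m^{8h+2}$ *segments* $\omega=(\omega_1,\dots,\omega_N)$. Let $\operatorname{Av}$ denote the average over the segments of one window.

For $\nu\in\mathbb Z_m^N$, let $|\nu|$ be the size of its support and $\min\nu$ the first point of the support, with $\min0=N+1$. Put $\zeta=e^{2\pi\sqrt{-1}/m}$. If $f$ assigns a vector to each segment, define

$$f[\nu]=\operatorname{Av}\big(f\,\zeta^{-\sum_t\nu_t\omega_t}\big).$$

Call a window *good* if each of its segments contains every index and

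$$\sum_{|\nu|\le h}\|f[\nu]\|^2\le2\operatorname{Av}\|f\|^2\qquad\text{for all }f.\tag{4}$$

**Lemma 6.** *A window is good with probability at least $1-2/m^2$.*

The proof is in the appendix.

**Proposition 7.** *For a good window and any system with condition number at most $\kappa$, the product over the window has squared norm at most $1-T_0/(1170\Lambda\kappa)$.*

*Proof.* Start the window at a vector $x$. Let $x_0,\dots,x_N$ be the iterates during a segment, regarded as functions of the segment. Put $d_t=x_{t-1}-x_t=P_{\omega_t}x_{t-1}$ and $E=\operatorname{Av}\sum_t\|d_t\|^2$.

*Step 1: a recursion for the coefficients.* Give $m$-tuples of vectors the norm $\|(v_i)\|^2=\frac1m\sum_i\|v_i\|^2$. Let $Av=(P_iv)_i$, so that $A^*A=\frac1m\sum_iP_i$ and $\|A\|\le1$.

Put $\phi(s)=2s/(1+s)$, $F=\phi(mA^*A)$ and $\|v\|_\star^2=\langle v,Fv\rangle$. The function $\phi$ is operator monotone and fixes $0$ and $1$. Hence

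$$P_i\preceq F\preceq2mA^*A\qquad\text{for every }i.\tag{5}$$

Let $e_t$ be the $t$th unit vector of $\mathbb Z_m^N$. For $t<\min\nu$, define a tuple $D_t(\nu)$ by

$$D_t(\nu)_i=\sum_{a\in\mathbb Z_m}\zeta^{ai}\,d_t[\nu+ae_t]=P_i\sum_{a\in\mathbb Z_m}\zeta^{ai}\,x_{t-1}[\nu+ae_t].$$

The two expressions agree because $\sum_a\zeta^{a(i-\omega_t)}=m\mathbf 1\{\omega_t=i\}$. They give

$$x_t[\nu]=x_{t-1}[\nu]-A^*D_t(\nu),\qquad D_t(\nu)=Ax_{t-1}[\nu]+\beta_t(\nu),$$

where $\beta_t(\nu)$ collects the terms with $a\ne0$ in the second expression. Parseval's identity and (5) yield

$$\|D_t(\nu)\|^2=\sum_a\|d_t[\nu+ae_t]\|^2,\qquad\|\beta_t(\nu)\|^2\le\sum_{a\ne0}\|x_{t-1}[\nu+ae_t]\|_\star^2.\tag{6}$$

Let $\widetilde F=\phi(mAA^*)$. Then $AF=\widetilde FA$, $0\preceq\widetilde F\preceq2I$ and $\widetilde FAA^*\preceq\widetilde F$. Abbreviating $D=D_t(\nu)$ and $\beta=\beta_t(\nu)$, we obtain

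$$\|x_t[\nu]\|_\star^2-\|x_{t-1}[\nu]\|_\star^2=-2\operatorname{Re}\langle\widetilde F(D-\beta),D\rangle+\langle D,\widetilde FAA^*D\rangle\le4\|\beta\|\,\|D\|.\tag{7}$$

*Step 2: comparing consecutive degrees.* Put $s_j=(h-j)m^2$. For $1\le j\le h$, define

$$B_j=\sum_{|\nu|=j,\ \min\nu>s_j}\|x_{\min\nu-1}[\nu]\|_\star^2.$$

For $0\le j<h$, let $\Sigma_j$ be the set of pairs $(\nu,t)$ with $|\nu|=j$ and $s_{j+1}<t<\min\nu$. When $a\ne0$, the vector $\nu+ae_t$ determines $\nu$, $t$ and $a$. So (4) and (6) give

$$\sum_{\Sigma_j}\|\beta_t(\nu)\|^2\le B_{j+1},\qquad\sum_{\Sigma_j}\|D_t(\nu)\|^2\le2E,\qquad\sum_{\Sigma_j}\|Ax_{t-1}[\nu]\|^2\le4E+2B_{j+1}.\tag{8}$$

Let $1\le j<h$. For each $\nu$ in the sum $B_j$, add (7) over $t_0\le t<\min\nu$, and average over the $m^2$ values $t_0\in(s_{j+1},s_j]$. By (5), the initial term is at most $2m\|Ax_{t_0-1}[\nu]\|^2$. Summing over $\nu$ and applying (8) and Cauchy–Schwarz gives

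$$B_j\le\tfrac8mE+\tfrac4mB_{j+1}+6\sqrt{EB_{j+1}}.\tag{9}$$

*Step 3: descending from degree $h$.* Every segment contains an iterate in the kernel of each $P_i$. By (3), $\|P_ix_t\|^2\le N\sum_u\|d_u\|^2$ for all $i$ and $t$. With (4) and (5), this gives $B_h\le4mN^2E\le m^8E$.

Suppose that $B_{j+1}\le144yE$ with $1\le y\le m^8$. Since $y/m\le m^{-1/2}y^{15/16}$, inequality (9) gives $B_j\le144y^{15/16}E$. By induction, $B_1\le144\Lambda E$.

*Step 4: the mean iterate.* Let $v$ be the average of $x_{t-1}[0]$ over $s_1<t\le N$. There are at least $N/2$ such times, so (8) with $j=0$ gives

$$\frac{N}{2\kappa}\|v\|^2\le\frac N2\|Av\|^2\le292\Lambda E.$$

Let $\Delta=(T_0/N)E$, which is the decrease in squared norm over the window. Since $v$ is an average of iterates, (3) gives $\|x-v\|^2\le T_0\Delta$. Therefore

$$\|x\|^2\le2\Delta\Big(\frac{584\Lambda\kappa}{T_0}+T_0\Big)\le\frac{1170\Lambda\kappa}{T_0}\,\Delta.\qquad∎$$

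*Proof of Theorem 4.* The windows are independent. Apply Doob's maximal inequality to the reverse martingale of averages of the indicators of bad windows. With probability at least $1-4/m^2$, at least half of the first $J$ windows are good, for every $J$. Proposition 7 then gives $\|\Pi_t\|\le\exp(-(t-T_0)/(4680\Lambda\kappa))$, and $T_0\le\kappa$. ∎

### 4.2 Blocks of bounded size

*Proof of Theorem 5.* Fix one such system and a unit vector $x_0$. Put

$$Y_t=\min\{\|P_{i_t}x_{t-1}\|^2/\|x_{t-1}\|^2,\ m/\kappa\},$$

with $Y_t=m/\kappa$ if $x_{t-1}=0$. The conditional mean of $Y_t$ given the past is at least $1/\kappa$: either no index is truncated, or a truncated index contributes this much alone.

By convexity, the conditional mean of $e^{-\kappa Y_t/m}$ is at most $1-0.6/m$. Markov's inequality shows that $\sum_{t\le T}Y_t\ge T/(2\kappa)$ except with probability $e^{-T/(10m)}$. In that case $\|x_T\|\le e^{-T/(4\kappa)}\le e^{-2}$.

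Each projection has the form $UU^*$ for an $\ell\times b$ matrix $U$ with $\|U\|\le1$. By volume comparison, the admissible systems contain a net of size at most $(1+32T)^{2m\ell b}$ that approximates every projection within $1/(8T)$. The unit sphere has a $\frac12$-net of size at most $5^{2\ell}$.

A union bound over both nets gives the stated probability. On that event, every admissible system has $\|\Pi_T\|\le2e^{-2}+\frac18<\frac12$. ∎

## 5 Slow systems for nonrepetitive orders

We prove Theorem 3 by writing down a trajectory first and then choosing projections that produce it.

The coordinates are the nodes of a tree, and most of the error sits at the root. An index forces certain nodes to agree with their parents. Little error is lost if each child has been brought near the right value just before its index is used. Moving a node in $L$ small steps costs only about $1/L$, but it requires preparing about $L$ of its children. The ramp lengths must therefore square from one level to the next. After $r$ levels, a node is needed during just one short period. The leaves can then be driven by coordinates that record the time.

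We use the parameters

$$R=r+3,\quad\eta=1/K,\quad L_j=K^{2^j},\quad L=L_r,\quad U=\lceil m^{1/8}\rceil,\quad H^2=4\eta T,$$

$$g=R\big(2r+\lceil R^R\ln(mT)\rceil\big).$$

Here $L\le m^{1/100}$, $\log K\ge\sqrt{\log m}/C$ and $\log g\le C(\log\log m)^2$. For large $m$, therefore,

$$20r(72g)^r\le K,\qquad128R\le\sqrt K,\qquad L^{12}\le U,\qquad100gU\le W.\tag{10}$$

### 5.1 Bursts and slots

Call a time *isolated* if its index occurs at no other time within distance $W/3$. Given a partition of $[m]$ into classes $C_1,\dots,C_R$, a *burst* is a run of $R$ consecutive isolated times whose indices lie in $C_1,\dots,C_R$, in that order. Cut $1,\dots,T$ into consecutive *cells* of length $g$, of which $N=\lfloor T/g\rfloor$ are complete.

**Lemma 8.** *There is a partition with $|C_j|\ge m/(2R)$ for all $j$ such that every complete cell contains a burst.*

The proof is in the appendix. Fix such a partition and one burst in each complete cell. Let $\iota_j(s)\in C_j$ be the $j$th index of burst $s$.

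*Slot* $s$ runs from the start of burst $s$ until just before burst $s+1$, or until time $T$ if $s=N$. Slot $0$ consists of the times before the first burst. Every slot has at most $2g$ times. By (10),

$$\text{every other occurrence of }\iota_j(s)\text{ is more than }3U\text{ slots away from slot }s.\tag{11}$$

Call slot $s$ *irregular* if some index occurs twice in the slots $s-L-1,\dots,s+L+1$, and *regular* otherwise. In an interval of at most $W$ times, fewer than $2r$ times carry an index that is repeated in that interval. Hence any $U$ consecutive slots include at most $2r(2L+3)$ irregular ones.

### 5.2 The tree

The nodes at level $j$ are the strings $S\in C_1\times\dots\times C_j$, for $0\le j\le r$. We write $|S|=j$. The root is $\emptyset$, and the children of $S$ are the strings $Si$. We define real numbers $f_S(s)$ for $0\le s\le N$ and $\delta_S(s)$ for $1\le s\le N$, by induction on the level.

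At the root, put

$$f_\emptyset(s)=1-s\eta/H^2\in[\tfrac34,1],\qquad\delta_\emptyset(s)=-\eta.$$

For $|S|=j-1$ and $i\in C_j$, prescribe

$$\begin{aligned}f_{Si}(s)&=f_S(s)&&\text{if }i\text{ occurs in slot }s,\\ f_{Si}(s-1)&=f_S(s)+\delta_S(s)&&\text{if }i=\iota_j(s).\end{aligned}\tag{12}$$

By (11), no slot is prescribed twice. The set $Z_i$ of prescribed slots does not depend on $S$. Set $f_{Si}=0$ at all integers whose distance from $Z_i$ is at least $L_j$, and interpolate linearly between consecutive points at which $f_{Si}$ is now defined. Finally, put

$$\delta_{Si}(s)=\begin{cases}0&\text{if }i=\iota_j(s),\\ f_{Si}(s)-f_{Si}(s-1)&\text{otherwise.}\end{cases}$$

Write $f_j(s)=(f_S(s))_{|S|=j}$ and $\delta_j(s)=(\delta_S(s))_{|S|=j}$, and let $M_j=\max_s\|f_j(s)\|^2$.

**Lemma 9.** *The following hold.*

(a) $\sum_{j=1}^rM_j\le L^2$.

(b) *In a regular slot,* $\sum_{j=1}^r\|\delta_j(s)\|^2\le4r(72g)^r\eta^2$.

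(c) *For each leaf $S$, the function $f_S$ vanishes outside some $8L+1$ consecutive slots.*

*Proof.* Fix $j\ge1$ and $i\in C_j$. At a prescribed slot, the vector $(f_{Si})_S$ has norm at most $3\sqrt{M_{j-1}}$. An interpolation interval with a prescribed endpoint has length less than $2L_j$. So $i$ contributes to $f_j(s)$ or $\delta_j(s)$ only if it occurs in one of the slots $s-2L_j+1,\dots,s+2L_j$. There are at most $8gL_j$ such indices.

It follows that $M_j\le72gL_jM_{j-1}$. Since $M_0=1$,

$$M_j\le(72g)^jK^{2^{j+1}-2}.$$

With (10), this proves (a).

An interpolation interval of length less than $L_j$ on which the function changes has two prescribed endpoints. If they come from the same occurrence of $i$, the corresponding $\delta_{Si}$ is zero by definition. If they come from different occurrences and the interval contains $[s-1,s]$, then $s$ is irregular. In a regular slot we therefore have

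$$\|\delta_j(s)\|^2\le8gL_j\cdot\frac{36M_{j-1}}{L_j^2}\le\frac{4(72g)^j}{K^2}.$$

This proves (b).

If $f_{Si}(s)\ne0$, then (12) shows that $i$ occurs within $2L_j$ slots of $s$, and that $f_S$ is nonzero within $2L_j$ slots of $s$. By induction, if a leaf is nonzero at $s$, all $r$ of its indices occur within $\sum_j2L_j\le4L$ slots of $s$. These indices are distinct because they belong to different classes.

If the leaf were nonzero at two slots more than $8L$ apart, two disjoint intervals of at most $W$ times would share $r$ indices. This contradicts Definition 2 and proves (c). ∎

### 5.3 The trajectory and the clock

The space has an orthonormal basis consisting of a vector $e_S$ for each node and *clock* vectors $c_k$ for $1\le k\le\lfloor N/U\rfloor+1$. The corresponding coordinates are $x_S$ and $y_k$. *Epoch* $k$ consists of the slots $(k-1)U+1,\dots,kU$.

Start with $x_\emptyset=H$, with $x_S=f_S(0)$ for $S\ne\emptyset$, with $y_1=\sqrt{\eta U/8}$, and with all other clock coordinates zero. The state changes only during the chosen bursts. In burst $s$, belonging to epoch $k$, it makes the following moves.

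1. At the index $i=\iota_1(s)$, add $\eta\,(e_i-e_\emptyset/H)$.
2. At the index $i=\iota_j(s)$, for $2\le j\le r$, add $\sum_{|S|=j-1}\delta_S(s)(e_S-e_{Si})$.
3. At the index $\iota_{r+1}(s)$, add $\sum_{|S|=r}\delta_S(s)\big(e_S-\frac{f_S(s)}{a(s)}c_k\big)$. The number $a(s)>0$ is chosen below so that $y_k=a(s)$ after this move.
4. If $s=kU$, replace $y_k$ and $y_{k+1}$ by their average at the index $\iota_{r+2}(s)$. Then set $y_k=0$ at the index $\iota_{r+3}(s)$.

After burst $s$ we have $x_\emptyset=Hf_\emptyset(s)$ and $x_S=f_S(s)$ for $S\ne\emptyset$. To see this, consider a node $Si$ at level $j$. If $i=\iota_j(s)$, the move at that index takes it from $f_S(s)+\delta_S(s)$ to $f_S(s)=f_{Si}(s)$, and the next move adds $\delta_{Si}(s)=0$. Otherwise only the move at $\iota_{j+1}(s)$ affects it, and this adds $f_{Si}(s)-f_{Si}(s-1)$.

It remains to choose $a(s)$. Let $a^-$ be the value of $y_k$ before move 3, and put $\pi(s)=-\langle\delta_r(s),f_r(s)\rangle$. We need $a(s)-a^-=\pi(s)/a(s)$, so we take

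$$a(s)=\tfrac12\Big(a^-+\sqrt{(a^-)^2+4\pi(s)}\Big).\tag{13}$$

**Lemma 10.** *The numbers $a(s)$ are real and positive for all $s$.*

*Proof.* Let $\Phi(s)=\sum_{j=1}^r\|f_j(s)\|^2$, which lies in $[0,L^2]$. Apply the identity $\|z+\Delta\|^2-\|z\|^2=2\langle z+\Delta,\Delta\rangle-\|\Delta\|^2$ to the non-root tree coordinates in moves 1–3. The inner product is $\eta f_\emptyset(s)$ in move 1, zero in each move 2, and $-\pi(s)$ in move 3. Hence

$$\Phi(s)-\Phi(s-1)=2\eta f_\emptyset(s)-2\pi(s)-\Gamma(s),\qquad0\le\Gamma(s)\le\eta^2+2\sum_{j=1}^r\|\delta_j(s)\|^2.$$

By Lemma 9 and (10), $\Gamma(s)\le\eta/2$ in regular slots and $\Gamma(s)\le9L^2$ in all slots. Since $f_\emptyset\ge3/4$, summing over the first $u$ slots of an epoch gives

$$2\sum\pi(s)\ge\eta u-9L^2\cdot2r(2L+3)-L^2\ge\eta u-L^4.\tag{14}$$

Also, $|\pi(s)|\le2L^2$ and $\eta^2U\ge L^{10}$.

Suppose that epoch $k$ starts with $y_k^2\ge\eta U/8$, as the first epoch does. As long as $(a^-)^2\ge\eta U/16$, formula (13) gives a real number $a(s)\ge a^-/2$, and

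$$a(s)^2-(a^-)^2=2\pi(s)-\frac{\pi(s)^2}{a(s)^2}\ge2\pi(s)-\frac\eta4.$$

By (14), after $u$ slots we have $y_k^2\ge\eta U/8+3\eta u/4-L^4\ge\eta U/16$. So the induction continues through the epoch, which ends with $y_k^2\ge\eta U/2$. Move 4 then starts the next epoch with $y_{k+1}^2\ge\eta U/8$. ∎

The coordinate $y_k$ is nonzero only during the slots $(k-1)U,\dots,kU$. By Lemma 9(c), each leaf coordinate is nonzero only during some $8L+2$ consecutive slots, which include every $s$ with $\delta_S(s)\ne0$. We call these slots the *lifetime* of the coordinate.

### 5.4 The projections

Let $V_i$ be the subspace defined by the following equations, and let $P_i$ be the orthogonal projection onto $V_i^\perp$.

- For $i\in C_1$: the equation $x_i=x_\emptyset/H$.
- For $i\in C_j$ with $2\le j\le r$: the equations $x_{Si}=x_S$ for all $|S|=j-1$.
- For $i=\iota_{r+1}(s)$ with $s$ in epoch $k$: the equations $x_S=\frac{f_S(s)}{a(s)}y_k$ for all leaves with $\delta_S(s)\ne0$.
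- For $i=\iota_{r+2}(kU)$: the equation $y_k=y_{k+1}$. For $i=\iota_{r+3}(kU)$: the equation $y_k=0$.
- For $i\in C_{r+1}$: the equations that set to zero every leaf or clock coordinate during whose lifetime $i$ does not occur.

An index that appears in several bursts receives the equations from all of them.

*Proof of Theorem 3.* We first check that our trajectory is $\Pi_tx_0$. Each move is a linear combination of normal vectors to the equations of the current index. It therefore suffices to show that the state after time $t$ lies in $V_{i_t}$.

The equations of the first two kinds hold at the chosen bursts by the description of the moves. At all other times they hold by the first line of (12). An equation of the third or fourth kind holds in the burst that created it. At every other occurrence of its index, all of its coordinates vanish, by (11) and the bounds on lifetimes. The equations of the last kind hold by definition.

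The initial state has squared norm at most $H^2+L^2+\eta U\le2H^2$. The final state has $x_\emptyset\ge3H/4$. Thus

$$\|\Pi_T\|\ge\frac3{4\sqrt2}>\frac12.$$

We next bound the condition number. For an arbitrary vector $x$, put $G=\frac1m\sum_i\operatorname{dist}(x,V_i)^2$. Let $x_{(j)}$ be its part at level $j\ge1$, let $x_{(0)}=x_\emptyset/H$, and let $y$ be its clock part.

A lifetime contains at most $W$ times. So each leaf or clock coordinate is set to zero by at least $|C_{r+1}|-W\ge m/(4R)$ indices, and

$$\|x_{(r)}\|^2+\|y\|^2\le4RG.$$

For $i\in C_j$ with $j\le r$, we have $\operatorname{dist}(x,V_i)^2\ge\frac12\sum_{|S|=j-1}|x_S-x_{Si}|^2$, where $x_\emptyset/H$ replaces $x_\emptyset$ when $j=1$. Summing over $i\in C_j$ gives

$$|C_j|\,\|x_{(j-1)}\|^2\le4mG+2\|x_{(j)}\|^2,\qquad\text{so}\qquad\|x_{(j-1)}\|^2\le8RG+\tfrac12\|x_{(j)}\|^2.$$

By downward induction, $\|x_{(j)}\|^2\le16RG$ for every $j$. With (10), we conclude that

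$$\|x\|^2\le16R(H^2+r+1)G\le128R\eta T\,G\le\frac{T}{\sqrt K}\,G.\qquad∎$$

### 5.5 Proof of Theorem 1

For the upper bound, apply Theorem 4 with $h=\min\{\lfloor(q-10)/16\rfloor,\lfloor\ln m\rfloor\}$. If the first value is the minimum, then $8(15/16)^{h-1}\le2^{4-q/200}$. If the second is, then $\Lambda\le2$.

For the lower bound, let $r=\lceil6q+9\rceil$, and suppose first that $r\le\frac12\log_2\log_2m$. Take $K$ as in Theorem 3 and $T=\lfloor\kappa\sqrt K\rfloor\le m^{q+1}$.

Fix two intervals of length $W$ and reveal their indices one at a time. Each repeats an earlier one with conditional probability at most $2W/m$. So the sequence fails to be $r$-nonrepetitive with probability at most

$$T^2(4W^2/m)^r\le m^{2q+2-r/3}\le1/m.\tag{15}$$

When it is nonrepetitive, Theorem 3 gives $\tau(\kappa)>\kappa\sqrt K\ge\kappa\,m^{2^{-25q}}$.

Now suppose that $r>\frac12\log_2\log_2m$. Then $m^{2^{-25q}}\le2$, so it suffices to show that $\tau(\kappa)>\kappa/7$. Take two lines in the plane at an angle $\theta$ with $\sin^2\theta=5/\kappa$. Let the first line be the kernel of $\lfloor m/2\rfloor$ of the projections, and the second the kernel of the rest.

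The smallest eigenvalue of $\frac1m\sum_iP_i$ is at least its determinant, which is at least $\frac15\sin^2\theta=1/\kappa$. Starting from a unit vector on one of the lines, we get $\|x_t\|^2\ge1-5t/\kappa>1/4$ for $t\le\kappa/7$. ∎

**Remark 2.** Under random reshuffling, the conditional probability used for (15) is at most $2W/(m-2W)$. The lower bound of Theorem 1 therefore holds for reshuffling as well.

## 6 Conclusion

The expected error of randomized Kaczmarz does not depend on the dimension, but its worst-frequency error behaves differently. For blocks of unrestricted size, a random order loses a factor $m^{2^{-\Theta(q)}}$ at condition number $m^q$, and this loss becomes constant only at $m^{\Theta(\log\log m)}$. For single row slices, a polynomial number of additional steps is enough, however many frequencies there are.

We have not determined the constant in the threshold exponent, and we do not claim that the additive term in Theorem 5 is optimal. Theorem 3 also leaves out highly repetitive orders. Whether one of those can attain the rate (1), up to a constant and for all systems, at a polynomial condition number remains open.

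## Appendix: Proofs of the probabilistic lemmas

*Proof of Lemma 6.* Some segment misses an index with probability at most $m^{8h+3}e^{-m^2}\le m^{-2}$.

There are at most $(mN)^h=m^{4h}$ vectors $\nu$ with $|\nu|\le h$. Let $\Theta$ be the Gram matrix of the corresponding characters under $\operatorname{Av}$. Its diagonal entries equal $1$. Each off-diagonal entry is an average of $m^{8h+2}$ independent variables with mean zero and modulus one.

Hence $\mathbb E\|\Theta-I\|_F^2\le m^{-2}$, and $\|\Theta\|\le2$ except with probability $m^{-2}$. This bound is (4) for scalar $f$, and the vector case follows coordinatewise. ∎

*Proof of Lemma 8.* Assign the indices to the $R$ classes independently and uniformly. By Chernoff's bound, all classes have size at least $m/(2R)$ with probability greater than $1/2$.

A cell together with its $W/3$-neighborhood has at most $W$ times. So the cell has fewer than $2r$ non-isolated times. Split it into $g/R$ runs of length $R$. At least $R^R\ln(mT)$ of these runs consist of isolated times, and all their indices are distinct. They are therefore bursts independently, each with probability $R^{-R}$.

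The cell has no burst with probability at most $1/(mT)$. A union bound over the cells completes the proof. ∎
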